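# Tighter Two-Sided Degree Bounds for Matroid Bases

Claude

*Autonomous unpublished manuscript*

In the MINIMUM BOUNDED DEGREE MATROID BASIS problem one seeks a cheapest basis that meets each hyperedge $e$ of a given hypergraph in at least $f(e)$ and at most $g(e)$ elements. For hypergraphs of maximum degree $\Delta$, Király, Lau and Singh rounded the natural linear relaxation with no loss in cost and with additive violation $2\Delta-1$. For $\Delta\ge2$ we reduce the violation to $\min\{2\Delta-2,\ \sqrt{8\Delta}+C\}$ in deterministic polynomial time, where $C$ is a large absolute constant. Among roundings of this relaxation that do not increase the cost, our bound is optimal for $\Delta=2$, and its leading constant for large $\Delta$ is within a factor of 4 of optimal. Thus violation $\Delta-1$, which such a rounding can achieve for one-sided bounds, is unattainable for two-sided bounds when $\Delta=2$ and attainable when $\Delta$ is sufficiently large. The same method two-colors any hypergraph of maximum degree $\Delta$ with discrepancy $4\sqrt\Delta+O(1)$ in polynomial time.

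## 1. Introduction

An instance of the MINIMUM BOUNDED DEGREE MATROID BASIS problem consists of a matroid $M$ on $V$, given by an independence oracle, rational costs $c$, a hypergraph $H=(V,E)$, and integers $f(e)\le g(e)$ for $e\in E$. Every element lies in at most $\Delta$ hyperedges. A basis $B$ has *violation at most* $t$ if $f(e)-t\le|B\cap e|\le g(e)+t$ for all $e\in E$. Let OPT be the least cost of a basis with violation 0. With $P$ denoting the base polytope of $M$, put

$$\mathrm{LP}=\min\{c(x):\ x\in P,\ \ f(e)\le x(e)\le g(e)\ \text{ for all } e\in E\}.\tag{1}$$

We assume throughout that (1) is feasible. Clearly $\mathrm{LP}\le\mathrm{OPT}$.

Király, Lau and Singh [15] showed how to find a basis of cost at most LP and violation at most $2\Delta-1$. Our main result improves this for every $\Delta\ge2$.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial time algorithm that, for $\Delta\geq2$, finds a basis of cost at most $\mathrm{LP}$ and violation at most $\min\{2\Delta-2,\ \sqrt{8\Delta}+C\}$.*

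The two terms come from different algorithms, given in Theorems 2 and 4 below. Theorem 1 follows by running both and keeping the basis with smaller violation.

### 1.1. Small Maximum Degree

When all bounds are upper bounds, or all are lower bounds, violation $\Delta-1$ is achievable [15], by a counting argument of Bansal, Khandekar and Nagarajan [5]. The following theorem interpolates between the one-sided and two-sided cases.

**Theorem 2.** *Let $\Delta\ge2$, and let $\alpha,\beta$ be positive integers with $1/\alpha+1/\beta\le1/(\Delta-1)$. In polynomial time one can find a basis $B$ of cost at most $\mathrm{LP}$ such that $f(e)-\beta\le|B\cap e|\le g(e)+\alpha$ for all $e\in E$.*

One may take $\alpha=\beta=2\Delta-2$, or for example $\alpha=\Delta$ and $\beta=\Delta(\Delta-1)$.

For spanning trees with bounds on the node degrees, where $\Delta=2$, Singh and Lau [16] obtained violation 1 on both sides. Remark 1 of [15] explains why the algorithm of that paper gets stuck short of $\Delta-1$ for general matroids. It leaves open whether some other rounding of (1) succeeds. We show that for $\Delta=2$ none does, so the violation 2 in Theorem 1 is optimal relative to LP.

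**Theorem 3.** *There is an instance with $\Delta=2$, a partition matroid and finite $\mathrm{OPT}$, in which every basis with violation at most 1 costs more than $\mathrm{LP}$.*

### 1.2. Large Maximum Degree

Bansal and Nagarajan [6] obtained violation $O(\sqrt\Delta\log|V|)$, and Bansal [2] combined violation $O(\Delta)$ with concentration. Bérczi, Liu, Reis and Tarnawski [8] proved a weighted version of the theorem of [15]. Rounding in base polytopes has also been studied by Ercan [9].

Without the matroid, the question is that of Beck and Fiala [7]. Guo, Fang and Lu recently settled it by proving the Komlós conjecture [12], and they also gave a polynomial time algorithm [13]. The best constants we know of are due to Akbas and Sra [1]. They imply that a two-coloring of discrepancy $6.9013\sqrt\Delta$ exists, and that one of discrepancy $37.54\sqrt\Delta$ can be found efficiently. After these results, order $\sqrt\Delta$ is the expected answer for matroids too. Our concern is the leading constant.

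**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $P$ be the cube $[0,1]^V$ and $k=1$, or let $P$ be a matroid base polytope and $k=2$. Given a rational point $x^0\in P$, costs $c$, and a hypergraph $(V,E)$ of maximum degree $\Delta\ge1$, a deterministic polynomial time algorithm finds a vertex $x$ of $P$ with $c(x)\le c(x^0)$ and*

$$|x(e)-x^0(e)|\le2\sqrt{k\Delta}+C\qquad\text{for all }e\in E.$$

For two-colorings this gives leading constant 4, which is smaller than the existential constant of [1]. Unlike the results of [1], ours is restricted to hypergraphs and has a very large additive term. A standard Hadamard construction shows that $\sqrt{8\Delta}$ is within a factor $4+o(1)$ of the best bound possible relative to (1).

**Theorem 5.** *If $\Delta$ is a power of two, there is an instance of maximum degree $\Delta$ in which (1) is feasible and every basis has violation at least $(\sqrt{2\Delta-1}-1)/2$.*

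The proof of Theorem 4 builds on the algorithm of [13], as presented by Bansal [3]. From there we take the three size classes of rows, a global potential in which large rows reserve capacity, and the use of traces to find a direction of nonpositive curvature. The concave energy term goes back to [4,11]. Akbas and Sra [1] charge protected rows and curvature to a common dimension budget, and so do we. Three ingredients are responsible for our constant:

- The potential is of $\ell_p$ type with $p$ close to 1, instead of spectral.
- The row weights are rational functions of slack and energy, and a row of intermediate weight is counted as partly protected.
- Traces are taken inside the current face of $P$, where a sign pattern in the inverse of the metric saves a factor of two.

Section 2 lists some applications. Theorems 2 and 3 are proved in Section 3, and Theorems 4 and 5 in Section 4.

## 2. Applications

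### 2.1. Minimum Crossing Spanning Tree

Here we are given a graph with edge costs and a family of edge sets. Each set has a lower and an upper bound on the number of tree edges in it.

**Corollary 1.** *Suppose that each edge lies in at most $d$ of the sets, where $d\ge2$, and that some spanning tree meets all bounds. In polynomial time one can find a spanning tree of cost at most $\mathrm{OPT}$ and violation at most $\min\{2d-2,\sqrt{8d}+C\}$.*

**Proof.** Apply Theorem 1 to the graphic matroid. ∎

### 2.2. Discrepancy of Hypergraphs

**Corollary 2.** *For a hypergraph $(V,E)$ of maximum degree $\Delta$, one can find in polynomial time a coloring $\xi\in\{-1,1\}^V$ with $|\xi(e)|\le4\sqrt\Delta+2C$ for all $e\in E$.*

**Proof.** Apply Theorem 4 to the center of the cube and put $\xi_v=2x_v-1$. ∎

## 3. Small Maximum Degree

For $x\in P$, let $U=\{v:0<x_v<1\}$. Let $L$ be the linear space parallel to the smallest face of $P$ containing $x$. We regard $\mathbb R^U$ as a subspace of $\mathbb R^V$. The following description of $L$ is standard.

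**Claim 3.1.** *If $P$ is a base polytope, then $U$ has a partition into sets $U_j$ such that $L=\{h\in\mathbb R^U:h(U_j)=0\text{ for all }j\}$ and $1\le x(U_j)\le|U_j|-1$. In particular, $\dim L=\sum_j(|U_j|-1)\ge|U|/2$.*

**Proof.** With $r$ the rank function, $P$ is defined by $x(V)=r(V)$ and $x(S)\le r(S)$ for $S\subseteq V$. The characteristic vectors of a maximal chain of tight sets span those of all tight sets (see the proof of [15, Claim 3.1]). So $L$ consists of the vectors with sum zero on each difference of consecutive members of the chain. On each difference, $x$ has an integer sum.

A singleton difference therefore carries an integer coordinate. Conversely, a coordinate equal to 0 or 1 is constant on the face, so it forms a singleton difference. The remaining differences are the sets $U_j$. ∎

Finding this partition, optimizing over a face with additional linear constraints, and intersecting a line with $P$ all take polynomial time, by submodular minimization and the ellipsoid method [10].

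**Proof of Theorem 2.** We use iterative relaxation in the form shown in Figure 1.

> 1. Let $x$ be an optimal solution of (1).
> 2. While $x$ is not integral:
>    - (a) Discard the upper bound of each $e$ with $|\{v\in e:x_v>0\}|\le g(e)+\alpha$. Discard the lower bound of each $e$ with $|\{v\in e:x_v=1\}|\ge f(e)-\beta$.
>    - (b) Intersect the smallest face of $P$ containing $x$ with the remaining bounds, and replace $x$ by a cheapest vertex of this polytope.
> 3. Return the support of $x$.

**Figure 1.** The algorithm of Theorem 2.

The cost never increases, and integer coordinates never change. Hence a discarded upper bound is exceeded by at most $\alpha$, and a discarded lower bound is missed by at most $\beta$. It remains to show that whenever Step 2b produces a fractional $x$, some bound can be discarded.

Suppose not. Since $x$ is a vertex, there is a set $E'$ of $\dim L$ hyperedges, each with a tight remaining bound, such that the forms $h\mapsto h(e)$ for $e\in E'$ are linearly independent on $L$. Let each $v\in U$ give

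$$t_v=\frac{\beta(1-x_v)+\alpha x_v}{\alpha+\beta}>0$$

tokens to every member of $E'$ that contains it.

For $e\in E'$, both $\sum_{v\in e\cap U}(1-x_v)$ and $\sum_{v\in e\cap U}x_v$ are positive integers. If the tight bound is an upper bound, then the first sum is at least $\alpha+1$, because the bound cannot be discarded. If it is a lower bound, then the second sum is at least $\beta+1$. In either case $e$ receives at least $\frac{\alpha\beta}{\alpha+\beta}+1\ge\Delta$ tokens. So at least $\Delta\dim L$ tokens are received.

On the other hand, Claim 3.1 gives $\sum_{v\in U_j}t_v\le|U_j|-1$, so at most $\Delta\dim L$ tokens are given. Equality forces every $v\in U$ to lie in exactly $\Delta$ members of $E'$. Then $\sum_{e\in E'}h(e)=\Delta h(U)=0$ for all $h\in L$, contrary to linear independence. ∎

### 3.1. Violation One Is Impossible

The instance below encodes an unsatisfiable formula in which every variable occurs at most four times. It is built one variable at a time, in the spirit of Hoory and Szeider [14], while keeping a fractional solution feasible.

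**Proof of Theorem 3.** The ground set is $\{a_j,b_j:1\le j\le11\}$, and a basis contains exactly one of $a_j,b_j$ for each $j$. The elements $a_{10}$ and $a_{11}$ cost 1, and all others cost 0. Define $x\in P$ by $x_{b_j}=1-x_{a_j}$ and

$$200\,(x_{a_1},\dots,x_{a_{11}})=(58,168,82,90,94,196,98,99,100,199,0).$$

The hyperedges are as follows. The bounds not shown are $f(e)=0$ and $g(e)=|e|$.

| Hyperedge | Bound | $200\,x(e)$ |
|---|---|---|
| $e_0=\{a_1,a_2,a_3,a_5\}$ | $f=2$ | 402 |
| $e_1=\{a_1,b_2,b_4\}$ | $g=1$ | 200 |
| $e_2=\{a_2,b_3,b_4,b_6\}$ | $g=2$ | 400 |
| $e_3=\{b_3,a_4,a_5,a_7\}$ | $f=2$ | 400 |
| $e_4=\{a_4,b_5,b_6\}$ | $g=1$ | 200 |
| $e_5=\{b_5,a_6,a_7\}$ | $f=2$ | 400 |
| $e_6=\{a_6,b_7,b_8,b_{10}\}$ | $g=2$ | 400 |
| $e_7=\{b_7,a_8,a_{10}\}$ | $f=2$ | 400 |
| $e_8=\{b_8,a_9,a_{10},a_{11}\}$ | $f=2$ | 400 |
| $e_9=\{a_8,a_9,b_{10}\}$ | $g=1$ | 200 |

Every element lies in at most two hyperedges. The point $x$ is feasible, so $\mathrm{LP}\le199/200$. The basis consisting of $b_9$ and all $a_j$ with $j\ne9$ satisfies every bound, so OPT is finite.

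Suppose that $B$ has violation at most 1 and cost less than 1. Then $b_{10},b_{11}\in B$. Moreover, $B$ meets each of $e_0,e_3,e_5,e_7,e_8$, and contains none of $e_1,e_2,e_4,e_6,e_9$ entirely.

If $a_8\in B$, then $e_8$ forces $a_9\in B$, and so $e_9\subseteq B$. Hence $b_8\in B$. Now $e_7,e_6,\dots,e_1$ force, in this order, $b_7,b_6,\dots,b_1\in B$. But then $B$ misses $e_0$, a contradiction. ∎

## 4. Large Maximum Degree

We prove Theorem 4 by moving $x$ from $x^0$ in short steps of zero cost, always inside its current face. Define $U$ and $L$ as in Section 3 and let $n=|U|$. For the cube we have $L=\mathbb R^U$. Thus in both cases

$$n\le k\dim L.\tag{2}$$

We use a small constant $\varepsilon\in(0,1)$ and a large integer constant $s_0\ge12000$. Both are fixed in the proof of Claim 4.4, and we will have $C=s_0$. Constants hidden in $O(\cdot)$ depend on neither of them. Put

$$p=1+\varepsilon,\qquad R=2\sqrt{k\Delta},\qquad s_1=2.005\,k\Delta,\qquad\kappa=0.499/k,\qquad\gamma=3.13.$$

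### 4.1. The Potential

A hyperedge $e$ is *small* if $|e\cap U|<s_0$. Otherwise it is *large* if $|e\cap U|>s_1$, and *medium* if $|e\cap U|\le s_1$. We keep $x(e)=x^0(e)$ while $e$ is large, and we ignore $e$ once it is small.

A medium hyperedge $e$ gives two *rows* $i$, one for each choice of sign in

$$\sigma_i=R\pm\big(x(e)-x^0(e)\big).$$

The slacks $\sigma_i$ will stay positive. Write $S_i=e\cap U$ and $s_i=|S_i|$, and define

$$T_i=\frac{25}{2}\Big(\frac{s_0}{4000}+\sum_{v\in e}x_v(1-x_v)\Big),\qquad z_i=\frac{\sigma_i^2}{T_i},\qquad F(z)=\frac{2}{5z(1+z^3)}.$$

The *weight* of the row is

$$y_i=\frac{\gamma F(z_i)}{T_i}=\frac{2\gamma}{5\sigma_i^2(1+z_i^3)}.$$

Since $s_i\ge s_0$, we have $T_i\le\gamma s_i$, and therefore

$$y_is_i\ge F(z_i).\tag{3}$$

For $v\in U$, let $\kappa_v$ be $\kappa$ minus $1/s_1$ for each large hyperedge containing $v$. Then $\kappa_v\ge\kappa-\Delta/s_1>10^{-4}$. The potential is

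$$\Phi(x)=\sup_{u\in\mathbb R_+^U}G(x,u),\qquad G(x,u)=\sum_{v\in U}\big(pu_v-\kappa_vu_v^p\big)+\sum_i\big(y_i\,u(S_i)\big)^p.$$

During a step, and when taking derivatives, we hold $U$ and the three classes fixed. They are *updated* after the step. Primes denote derivatives along a direction $h\in\mathbb R^U$, and $\ell_i=y_i'/y_i$, which is a linear form in $h$.

**Claim 4.1.** *Initially $\Phi\le\Phi_0:=10^{4/\varepsilon}|V|$. An update does not increase $\Phi$.*

**Proof.** Extend a vector $u$ on the new set $U$ by zeros. We show that its new value of $G$ is at most its old value. The weights of surviving rows are unchanged, and a hyperedge that becomes small can only decrease $G$.

Suppose that $e$ changes from large to medium. Both its rows have $\sigma_i=R$ and $T_i\le\gamma s_1$. For fixed $\sigma_i$ the weight increases with $T_i$. Since $R^2/(\gamma s_1)>0.637$ and $F(0.637)<1/2$, we get $y_i\le1/(2s_1)$. With $S=e\cap U$, Hölder's inequality bounds the two new terms together by

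$$2(2s_1)^{-p}u(S)^p\le\frac1{s_1}\sum_{v\in S}u_v^p.$$

This is offset by the increase of $\kappa_v$ by $1/s_1$ for each $v\in S$.

The initial state arises by such an update from a state in which every hyperedge is declared large. In that state $G\le\sum_v(pu_v-10^{-4}u_v^p)\le\Phi_0$. ∎

**Claim 4.2.** *Suppose that all slacks are positive and $\Phi(x)<\infty$. Then the following hold.*

1. *The number of large hyperedges plus $\sum_i(y_is_i)^p$ is at most $\kappa n$.*
2. *$G(x,\cdot)$ has a unique maximizer $u$. It satisfies $u_v\ge1$ for all $v$, and $\Phi(x)=\varepsilon u(U)$.*
3. *$\Phi$ is finite and smooth near $x$, and $\Phi''=p\max_{w\in\mathbb R^U}Q(h,w)$, where*

$$Q(h,w)=\sum_i\mu_i\Big(\frac{y_i''}{y_i}+\varepsilon\ell_i^2+2p\,\ell_i\zeta_i(w)\Big)+\varepsilon\big(K(w)-\|w\|_m^2\big).$$

*Here $\mu_i=(y_iu(S_i))^p$, $m_v=\kappa_vu_v^p$, and*

$$\zeta_i(w)=\sum_{v\in S_i}\frac{u_vw_v}{u(S_i)},\qquad K(w)=\sum_i\mu_i\zeta_i(w)^2,\qquad\|w\|_m^2=\sum_vm_vw_v^2.$$

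*Moreover,*

$$K(w)\le\|w\|_m^2-\sum_vu_vw_v^2.\tag{4}$$

**Proof.** The function $p\,u(U)-G(x,u)$ is homogeneous of degree $p$ in $u$. It must be positive at every nonzero $u\ge0$, since otherwise $G$ is unbounded on a ray. Evaluating it at the all-ones vector gives part 1, because each large hyperedge subtracts more than 1 from $\sum_v\kappa_v$.

Positivity and homogeneity also show that the supremum is attained. A maximizer is positive, because $\partial G/\partial u_v\ge p$ when $u_v=0$. In the variables $\nu_v=u_v^p$ the function $G$ is strictly concave, since $\nu_v^{1/p}$ is strictly concave and $(\sum_{v\in S}\nu_v^{1/p})^p$ is concave. So the maximizer is unique, and it is the only positive stationary point. Stationarity reads

$$m_v=u_v+\sum_{i:\,v\in S_i}\mu_i\frac{u_v}{u(S_i)}.\tag{5}$$

This gives $u_v\ge1$. Summing (5) over $v$ gives $\Phi=\varepsilon u(U)$.

By Jensen's inequality, $\zeta_i(w)^2\le\sum_{v\in S_i}u_vw_v^2/u(S_i)$. Together with (5), this proves (4).

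Direct differentiation shows that $pQ(h,w)$ is the second derivative at $t=0$ of $G\big(x+th,(u_v+tu_vw_v)_{v\in U}\big)$. By (4), the Hessian of $G$ in $u$ is negative definite. The implicit function theorem therefore gives a smooth family of positive stationary points near $x$, and these are the maximizers. Differentiating along this family gives the formula for $\Phi''$. ∎

### 4.2. The Curvature of a Weight

In this subsection we fix one row and omit its index. Put

$$\lambda=\frac{3z^3}{1+z^3}\in(0,3),\qquad\eta=\frac{25\lambda}{T},\qquad b(h)=\sum_{v\in S}(1-2x_v)h_v.$$

**Claim 4.3.** *If $\ell(h)=0$, then $y''\le0$. If $F(z)<1$, then there are positive numbers $\rho$ and $\rho^*=O(1/(\varepsilon s_0))$ such that $(1-F(z))\rho\le\frac12+O(\varepsilon)$ and, for all $h$,*

$$\frac{y''}{y}+2\varepsilon\ell^2\le\eta\Big(\rho\,h(S)^2+\rho^*b(h)^2-\sum_{v\in S}h_v^2\Big).$$

**Proof.** Let $X=-\sigma'/\sigma$ and $Y=T'/T$. We have $\sigma'=\pm h(S)$, $\sigma''=0$, $T'=\frac{25}2b(h)$ and $T''=-25\sum_{v\in S}h_v^2$. Up to an additive constant, $\log y=-2\log\sigma-\log(1+z^3)$. The first two derivatives of $\log(1+z^3)$ with respect to $\log z$ are $\lambda$ and $\lambda(3-\lambda)$. Hence $\ell=2(1+\lambda)X+\lambda Y$, and

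$$\frac{y''}{y}=\ell^2+2(1+\lambda)X^2-\lambda Y^2-\lambda(3-\lambda)(2X+Y)^2-\eta\sum_{v\in S}h_v^2.\tag{6}$$

If $\ell=0$, then $2(1+\lambda)X^2=\frac{\lambda^2Y^2}{2(1+\lambda)}\le\lambda Y^2$. This proves the first assertion.

Now let $F(z)<1$. Then $z>1/3$ and $\lambda>3/28$. The coefficient of $X^2$ in (6) is $N=6-2\lambda+8\lambda^2$, and the coefficients of $XY$ and $Y^2$ are $O(1)$. Using $2|XY|\le\varepsilon X^2+Y^2/\varepsilon$, we get

$$\frac{y''}{y}+2\varepsilon\ell^2\le(N+O(\varepsilon))X^2+O(1/\varepsilon)Y^2-\eta\sum_{v\in S}h_v^2.$$

Here $X^2=\eta\,h(S)^2/(25\lambda z)$ and $Y^2=25\eta\,b(h)^2/(4\lambda T)$, with $T\ge s_0/320$. So we may take $\rho=(N+O(\varepsilon))/(25\lambda z)$, and it remains to prove

$$\frac{(1-F(z))\,N}{25\lambda z}\le\frac12.$$

Substituting $N=6(1+z^3+12z^6)/(1+z^3)^2$ turns this into $D(z)\ge0$, where

$$\begin{aligned}D(z)&=125z^5(1+z^3)^2-(20z+20z^4-8)(1+z^3+12z^6)\\&=8-20z+8z^3-40z^4+125z^5+96z^6-260z^7+250z^8-240z^{10}+125z^{11}.\end{aligned}$$

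For $0\le z\le1$ we use the identity

$$\begin{aligned}D(z)={}&(1-2z)^2(8+12z+16z^2+24z^3-8z^4-3z^5)\\&+z^6(116-248z+135z^2)+z^8(1-z)(115+115z-125z^2).\end{aligned}$$

The first and last summands are nonnegative on $[0,1]$. The quadratic in the middle summand has negative discriminant.

For $z\ge1$ we use

$$\begin{aligned}D(z)={}&(8-20z+8z^3-40z^4+60z^5)\\&+z^5(65+96z-260z^2+118z^3)+z^8(132-240z^2+125z^3).\end{aligned}$$

The first bracket is positive because $60z^5\ge20z+40z^4$. At $z=1+t$ the second bracket equals $19-70t+94t^2+118t^3$, whose quadratic part has negative discriminant. The third bracket has minimum $0.928$, attained at $z=1.28$. ∎

### 4.3. Finding a Direction

Let

$$Z=\{h\in L:\ c(h)=0,\ \ h(e)=0\text{ for all large }e\}.$$

**Claim 4.4.** *For suitable absolute constants $\varepsilon$ and $s_0$, the following holds. If all slacks are positive, $\Phi(x)<\infty$ and $n\ge s_0$, then $Z$ has a two-dimensional subspace on which $\Phi''\le0$.*

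**Proof.** We impose linear conditions on $h\in L$ in three rounds, and then count them.

*Eliminating $w$.* By (4), the eigenvalues of the form $K$ with respect to $\|\cdot\|_m$ lie in $[0,1]$. Their sum is

$$\sum_i\mu_i\sum_{v\in S_i}\frac{u_v^2}{u(S_i)^2m_v}\le10^4\sum_iy_i^p\,u(S_i)^{p-2}\sum_{v\in S_i}u_v^{2-p}\le10^4\sum_i\frac{(y_is_i)^p}{s_i}\le\frac{10^4n}{s_0}.$$

The second inequality uses the concavity of $t^{2-p}$, and the third uses Claim 4.2. Let $W$ be the span of the eigenvectors whose eigenvalue exceeds $\varepsilon^2/5$. Then $\dim W=O(n/(\varepsilon^2s_0))$. Impose the $\dim W$ conditions

$$\sum_i\mu_i\ell_i(h)\zeta_i(w)=0\qquad\text{for all }w\in W.$$

Under these conditions, removing from $w$ its component in $W$ does not decrease $Q(h,w)$. For $w$ orthogonal to $W$ we have $K(w)\le\frac{\varepsilon^2}5\|w\|_m^2$. Also,

$$2p\sum_i\mu_i\ell_i\zeta_i(w)\le\varepsilon\sum_i\mu_i\ell_i^2+\frac{p^2}{\varepsilon}K(w).$$

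Since $p^2+\varepsilon^2\le5$, it follows that

$$\frac{\Phi''}{p}\le\sum_i\mu_i\Big(\frac{y_i''}{y_i}+2\varepsilon\ell_i^2\Big).\tag{7}$$

*Rows with $F(z_i)\ge1$.* For each such row impose $\ell_i(h)=0$. By Claim 4.3, its term in (7) becomes nonpositive. By (3), this one condition can be charged to $(y_is_i)^p\ge1$.

*The other rows.* Let $I$ be the set of rows with $F(z_i)<1$, and put $\omega_i=\mu_i\eta_i$. Fix $\delta>0$, and let

$$d_v=\delta+\sum_{i\in I:\,v\in S_i}\omega_i.$$

Give $L$ the Euclidean norm $\|h\|_d^2=\sum_vd_vh_v^2$. By (7) and Claim 4.3,

$$\frac{\Phi''}{p}\le\sum_{i\in I}\omega_i\rho_i\,h(S_i)^2+\sum_{i\in I}\omega_i\rho_i^*\,b_i(h)^2-\|h\|_d^2+\delta\|h\|_2^2.\tag{8}$$

We use the following fact. If linear forms $\varphi_j$ on a Euclidean space have squared norms $t_j$, then $\sum_j\varphi_j(h)^2\le\|h\|^2$ on a subspace of codimension at most $\sum_j\min\{1,t_j\}$. To see this, first set to zero each form with $t_j>1$. The sum of the squares of the other forms has trace at most $\sum_{j:\,t_j\le1}t_j$, so at most that many of its eigenvalues exceed 1.

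On $(L,\|\cdot\|_d)$, the form $h\mapsto a^{\mathsf T}h$ has squared norm $a^{\mathsf T}\Sigma a$, where $\Sigma$ is as follows. For the cube, $\Sigma=\operatorname{diag}(1/d_v)$. For a base polytope, $\Sigma$ is block diagonal with respect to the partition of Claim 3.1, and the block of $U_j$ is

$$\operatorname{diag}(q)-\frac{qq^{\mathsf T}}{q(U_j)},\qquad\text{where }q=(1/d_v)_{v\in U_j}.$$

In both cases $\Sigma\preceq\operatorname{diag}(1/d_v)$, the off-diagonal entries of $\Sigma$ are nonpositive, and $\sum_vd_v\Sigma_{vv}=\dim L$.

The coefficients of $b_i$ lie in $[-1,1]$. So the squared norms of the forms in the second sum of (8) add up to at most

$$\sum_{i\in I}\omega_i\rho_i^*\sum_{v\in S_i}\frac1{d_v}=O\Big(\frac{n}{\varepsilon s_0}\Big).$$

For the first sum, put $\theta_i=\omega_i\sum_{v\in S_i}\Sigma_{vv}$. Then $\sum_{i\in I}\theta_i\le\dim L$. Because the off-diagonal entries of $\Sigma$ are nonpositive, the $i$-th form has squared norm at most $\rho_i\theta_i$.

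For $a\in[0,1]$ we have $\min\{1,t\}\le a+(1-a)t$ and $1-a^p\le p(1-a)$. With (3) and Claim 4.3, these give

$$\min\{1,\rho_i\theta_i\}\le F(z_i)^p+p\,(1-F(z_i))\,\rho_i\theta_i\le(y_is_i)^p+\Big(\frac12+O(\varepsilon)\Big)\theta_i.$$

We apply the fact above to all the forms in the two sums of (8). This yields $\Phi''\le p\delta\|h\|_2^2$ on the resulting subspace.

*The count.* Add the conditions that define $Z$, one for the cost and one for each large hyperedge. By part 1 of Claim 4.2 and by (2), the total number of conditions is at most

$$1+\kappa n+\Big(\frac12+O(\varepsilon)\Big)\dim L+O\Big(\frac n{\varepsilon^2s_0}\Big)\le1+\Big(0.999+O(\varepsilon)+O\Big(\frac1{\varepsilon^2s_0}\Big)\Big)\dim L.$$

Choose first $\varepsilon$ and then $s_0$ so that the last bracket is at most $0.9995$. Since $\dim L\ge s_0/2\ge6000$, at least two dimensions remain. So the second smallest eigenvalue of the Hessian of $\Phi$ on $Z$ is at most $p\delta$. As $\delta>0$ was arbitrary, the claim follows. ∎

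### 4.4. The Algorithm

**Proof of Theorem 4.** The algorithm is shown in Figure 2. The step length $\tau$ is an inverse polynomial power of $1/2$, chosen below. From now on, polynomial bounds may depend on the constants $\varepsilon$ and $s_0$.

> 1. Set $x\leftarrow x^0$.
> 2. While $|U|\ge s_0$:
>    - (a) Find $h\in Z$ with $\frac12\le\|h\|_2\le1$, $\ |\Phi'|\le\tau^2$, $\ \Phi''\le\tau$ and $h^{\mathsf T}x\ge0$.
>    - (b) Replace $x$ by $x+th$, where $t\le\tau$ is as large as possible subject to $x+th\in P$. Update $U$ and the classes.
> 3. Return a cheapest vertex of the smallest face of $P$ containing $x$.

**Figure 2.** The algorithm of Theorem 4.

*Derivative bounds.* Fix $U$ and the classes, and consider a point of $[0,1]^V$ with positive slacks and $\Phi\le\Phi_0+2$. By Claim 4.2, we have $1\le u_v\le(\Phi_0+2)/\varepsilon$ and $y_i\le|V|$. If $\sigma_i\le1$, then $z_i\le1$ and $y_i\ge\gamma/(5\sigma_i^2)$. Hence every slack is at least $1/\sqrt{2|V|}$.

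It follows that the partial derivatives of $G$ at $(x,u)$, up to any fixed order, are polynomially bounded. By (4), the inverse of the Hessian of $G$ in $u$ is polynomially bounded as well. Implicit differentiation now bounds the first three derivatives of $\Phi$ along unit vectors by some polynomial $\Lambda$ in $|V|+|E|$. Choose

$$\tau\le\frac1{5|V|(\Lambda+2)}.$$

*The invariant.* We show that the slacks stay positive and that $\Phi\le\Phi_0+1$ at the start of every iteration.

A step changes a slack by at most $\tau\sqrt{|V|}<1/\sqrt{2|V|}$, so the slacks stay positive along it. As a supremum of continuous functions, $\Phi$ is lower semicontinuous along the step. It is smooth wherever it is finite, and its derivative is at most $\Lambda$ wherever $\Phi\le\Phi_0+2$. Since $\Lambda\tau<1$, the bound $\Phi\le\Phi_0+2$ holds along the whole step. By Taylor's theorem, the step increases $\Phi$ by at most $(\Lambda+2)\tau^3$. By Claim 4.1, the update does not increase it.

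No step decreases $\|x\|_2^2$, and a step with $t=\tau$ increases it by at least $\tau^2/4$. A step with $t<\tau$ lowers the dimension of the current face. So there are at most $5|V|/\tau^2$ steps, and $\Phi$ increases by at most 1 in total. This proves the invariant.

*Implementation.* In the variables $\nu_v=u_v^p$, the maximizer of $G$ lies in a box of polynomial size. On this box $G$ is strongly concave, with inverse polynomial modulus. The ellipsoid method [10] thus approximates $u$ to any inverse polynomial accuracy. The same then holds for the gradient and the Hessian of $\Phi$.

The subspace from Claim 4.4 contains a unit vector orthogonal to the approximate gradient. We therefore obtain $h$ by computing an approximate lowest eigenvector of the approximate Hessian, restricted to the vectors of $Z$ orthogonal to the approximate gradient. We then scale this vector and choose its sign.

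We round the coefficients of $h$ in an integer basis of $Z$ to dyadic rationals. Then $h\in Z$ holds exactly, and the bit length of $h$ is polynomial in the input size. Steps with $t=\tau$ add dyadic vectors of polynomial bit length to $x$. Each of the at most $|V|$ other steps multiplies the common denominator of $x$ by an integer of polynomial bit length. So the algorithm runs in polynomial time.

*The output.* The cost is unchanged in Step 2 and does not increase in Step 3. Every hyperedge $e$ is small when Step 2 ends. Consider the first moment at which $e$ is small. Either this is the start, or $e$ was large during the preceding step, or it was medium with positive slacks. In each case $|x(e)-x^0(e)|\le R$. From then on, fewer than $s_0$ coordinates in $e$ can change. The final error is therefore at most $R+s_0$. ∎

### 4.5. A Lower Bound

**Proof of Theorem 5.** Take the Sylvester Hadamard matrix of order $2\Delta$ and delete its all-ones column. The resulting matrix $A$ has $m=2\Delta-1$ orthogonal columns, each with exactly $\Delta$ positive entries.

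Use the partition matroid whose bases contain exactly one of $a_j,b_j$ for each $j\le m$. The hyperedge $e_i$ contains $a_j$ if $A_{ij}=1$, and $b_j$ otherwise. Every element has degree $\Delta$. With $f=\Delta-1$ and $g=\Delta$, the point with all coordinates $1/2$ is feasible for (1).

Given a basis $B$, let $\xi_j=1$ if $a_j\in B$, and $\xi_j=-1$ otherwise. Then $|B\cap e_i|-m/2=(A\xi)_i/2$. Since $\|A\xi\|_2^2=2\Delta m$, some row has $|(A\xi)_i|\ge\sqrt m$. The bounds of that hyperedge are violated by at least $(\sqrt m-1)/2$. ∎

## 5. Concluding Remarks

Relative to LP, two-sided violation $\Delta-1$ is impossible for $\Delta=2$ and achievable for all sufficiently large $\Delta$. We have not computed the threshold given by our proof, which is very large, and the values from $\Delta=3$ up to that threshold remain open. Theorem 3 concerns the relaxation (1). It does not exclude an algorithm for $\Delta=2$ with violation 1 whose cost is compared only with OPT. Finally, Theorems 1 and 5 place the best leading constant for rounding (1) between $1/\sqrt2$ and $2\sqrt2$, and it would be interesting to determine it.
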